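# Stochastic Dominance Has Exact Semidefinite Formulations up to Order Seven

Claude

*Autonomous unpublished manuscript*

Kuosmanen (2004) described the return profiles that dominate a given portfolio by second-order stochastic dominance (SD) with finitely many linear constraints, and left higher orders open. This paper determines how far such descriptions extend when linear matrix inequalities are allowed. We consider finitely many states of nature and dominance at all real thresholds. Our main result is that the dominating set of each order from two to seven is the projection of the feasible set of a semidefinite program. This holds for every fixed evaluated portfolio and all positive state probabilities. The proof establishes existence and gives no bound on the size of the program. Seven cannot be increased: at any order $n\ge 8$, no such formulation exists if the evaluated portfolio has distinct returns in $T\ge n+1$ equally likely states.

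*Key words:* stochastic dominance; diversification; dominating set; semidefinite programming; sums of squares

## 1. Introduction

To compare a portfolio with all diversified alternatives, one needs a usable description of the return profiles that dominate it. Kuosmanen (2004) obtained such descriptions for first- and second-order SD from permutation matrices and doubly stochastic matrices. Because they do not refer to the market, they can be combined with arbitrary constraints on portfolio weights. Dentcheva and Ruszczyński (2003) and Luedtke (2008) give linear descriptions of the second-order set for unequal probabilities.

In his Footnote 4, Kuosmanen points to the obstacle at higher orders: dominance can fail between observed returns, so a continuum of thresholds must be controlled. Later work has dealt with this obstacle in several ways. Post and Kopa (2017) impose a sufficient condition for third-order dominance through quadratic constraints. Fang and Post (2017) work with utility functions, and report exact convex systems for their efficiency criterion up to degree five. Lakshmanan et al. (2025) reduce dominance to finitely many thresholds, which depend nonlinearly on the unknown portfolio. These methods do not give an exact conic description of the dominating set itself.

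The dominating set is convex and semialgebraic, but such sets need not have semidefinite formulations (Scheiderer 2018, Bodirsky et al. 2022). The existence theorems of Helton and Nie (2009) require curvature or related conditions on the defining inequalities. A dominating set has corners, flat faces, and curvature that degenerates on several scales at once.

We prove that a formulation nevertheless exists at every order from two to seven. Ties and unequal probabilities are allowed. We complement this with a construction showing that the result stops at order seven.

The proofs use three earlier ideas. The first is the correspondence between conic formulations and factorizations of slack functions (Gouveia et al. 2013). The second is Scheiderer's (2021) translation of this correspondence into sums of squares in a tensor product of real closed fields. The third is the use of rational exponents in such sums of squares, as in Bodirsky et al. (2022). Our contribution is an induction over clusters of returns that produces the required sums of squares.

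Section 2 fixes notation. Section 3 states the results and explains the threshold. Section 4 applies them to efficiency measurement, and §5 concludes. The proofs are in the two appendices.

## 2. Preliminaries

There are $T$ states of nature with probabilities $\pi_1,\dots,\pi_T>0$. The evaluated portfolio has return profile $y_0\in\mathbb R^T$. For an integer order $n\ge2$, put $p=n-1$ and $s_+=\max(s,0)$, and define
$$g(x)=\sum_i\pi_i(x-y_{0i})_+^p,\qquad F_y(x)=g(x)-\sum_i\pi_i(x-y_i)_+^p .$$

**Definition 1.** The *dominating set of order $n$* is
$$\Delta_n(y_0)=\{y\in\mathbb R^T: F_y(x)\ge0\text{ for all }x\in\mathbb R\}.$$

This is weak dominance, so the set includes the profiles that have the same distribution as $y_0$.

**Definition 2.** A set has a *semidefinite formulation* if it equals
$$\Big\{y:\ A_0+\sum_i y_iA_i+\sum_j z_jB_j\text{ is positive semidefinite for some }z\Big\}$$
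for finitely many real symmetric matrices $A_i,B_j$.

For $p\ge2$ and $u\ge0$, let
$$L(u,s)=(p-1)u^p-pu^{p-1}s,\qquad B(u,s)=s_+^p+L(u,s).$$
By convexity, $B(u,s)\ge0$, with equality exactly when $u=s_+$. Writing $y_{\min}$ for the smallest entry of $y_0$, we obtain the following.

**Lemma 1.** *For $n\ge3$, a profile $y$ belongs to $\Delta_n(y_0)$ if and only if every $y_i\ge y_{\min}$ and*
$$g(r)+\sum_i\pi_iL(u_i,r-y_i)\ge0\quad\text{whenever }0\le u_i\le r-y_{\min}\text{ for all }i.\tag{1}$$

*Proof.* The bounds on $y_i$ follow from $F_y(y_{\min})\ge0$, and they imply $F_y=0$ below $y_{\min}$. Under these bounds, the minimum over $u$ in (1) is $F_y(r)$. □

Each inequality in (1) is linear in $y$. We call its left-hand side the *slack*.

## 3. Dominating Sets

**Theorem 1.** *Let $2\le n\le7$. For every $T$, all positive state probabilities, and every $y_0\in\mathbb R^T$, the set $\Delta_n(y_0)$ has a semidefinite formulation.*

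*Proof.* See Appendix 1.

The formulation, including its size, may depend on $y_0$ and on the probabilities. The next result shows that the range of orders is best possible.

**Theorem 2.** *Let $n\ge8$ and $T\ge n+1$. Suppose that the states are equally likely and that the entries of $y_0$ are distinct. Then neither $\Delta_n(y_0)$ nor its intersection with any neighborhood of $y_0$ has a semidefinite formulation.*

*Proof.* See Appendix 2.

An informal count explains the threshold. Consider a window of width $\delta$ around one return, with the origin at its center. The states below the window contribute a polynomial to $F_y$. Changing its coefficient of $x^k$ by $\delta^{p-k}$ changes $F_y$ by about $\delta^p$ in the window. The dominating set is curved in these directions, and the curvature contributes about $\delta^{2(p-k)}$ to the slack. This contribution is negligible precisely when $k<p/2$.

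For $p\le6$, at most a quadratic polynomial can therefore be added freely. For $p\ge7$, a cubic can be added. Its four coefficients allow two neighboring tangencies to be placed independently, and this defeats every semidefinite formulation.

## 4. Efficiency Tests and Measures

Let the market set $\Psi$ contain $y_0$ and have a semidefinite formulation. For example, $\Psi$ may be generated by finitely many assets under linear constraints on their weights. The analogue of Kuosmanen's second-order efficiency measure is
$$\theta_n(y_0)=\sup\Big\{\sum_i\pi_i(y_i-y_{0i}):\ y\in\Psi\cap\Delta_n(y_0)\Big\}.\tag{2}$$
A positive value shows that $y_0$ is inefficient.

For $2\le n\le7$, Theorem 1 makes (2) a finite semidefinite program, with no grid of thresholds. Its feasible set projects onto exactly the marketed dominating profiles, and one dominance formulation serves all market sets. Under the assumptions of Theorem 2, the marketed dominating profiles have no semidefinite formulation when $y_0$ is interior to $\Psi$. This does not exclude methods that decide efficiency without describing that set.

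## 5. Concluding Remarks

Exact semidefinite descriptions of all dominating sets exist up to order seven and no further. Our existence proof ends with a compactness argument, so it does not supply a practical model. Finding explicit formulations at orders five to seven, and determining how their size depends on the data, are natural next steps.

## Appendix 1. Proof of Theorem 1

The case $n=2$ is linear (Dentcheva and Ruszczyński 2003). Assume $2\le p\le6$.

### A1.1. Sums of Squares

Let $\mathbf R$ be a real closed field properly containing $\mathbb R$. The letters $c,C,K,\varepsilon$ denote positive *real* constants. Write $a\lesssim b$ if $|a|\le C|b|$ for some $C$, and $a\ll b$ if $|a|\le\varepsilon|b|$ for every $\varepsilon$. Write $a\asymp b$ if $a\lesssim b\lesssim a$.

An element is *finite* if it is $\lesssim1$ and *infinitesimal* if it is $\ll1$. A finite element $a$ has a real standard part $\bar a$. We use $o(1)$ for infinitesimals and $\approx$ for an infinitesimal difference. A semialgebraic function that is positive and non-infinitesimal throughout a semialgebraic set has a positive real lower bound, as one sees from its infimum.

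We compute in $\mathbf R\otimes_{\mathbb R}\mathbf R$. *Primal* quantities, such as $y$, are placed in the first factor. *Dual* quantities, such as $r$ and $u$, are placed in the second. Write $a\succeq b$ if $a-b$ is a sum of squares in this ring. Let $\mathcal A$ be the subring generated by the finite primal and dual elements. Standard parts extend to $\mathcal A$.

A *ratio* is a nonnegative dual element divided by a positive primal element. A *fractional polynomial* may have nonnegative rational exponents. We use four facts.

**(F1)** If a symmetric matrix $M$ over $\mathcal A$ has positive definite standard part, then $z^\top Mz\succeq0$ for every vector $z$ of tensors.

The scalar case is Proposition 3.5 of Scheiderer (2021). For the matrix case, arrange $\bar M=I$ and use
$$4mzz'+2\varepsilon(z^2+z'^2)=(\varepsilon+m)(z+z')^2+(\varepsilon-m)(z-z')^2.$$

**(F2)** A polynomial with primal coefficients that is nonnegative on a closed interval of $\mathbf R$ is $\succeq0$ at every dual point of that interval, provided the endpoints are real or $\pm\infty$.

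This is the usual sum-of-squares representation in one variable. It also applies to fractional polynomials in a nonnegative variable. Likewise, real binary forms that are nonnegative on a quadrant are $\succeq0$ at arguments that are $\succeq0$.

**(F3)** Let $U$ be a fractional polynomial over $\mathcal A$. If $\bar U$ has the same degree and is positive on $[0,\infty)$, then $U(t)\succeq0$ for every ratio $t$.

Indeed, let $V$ be the sum of the monomials that occur in $U$. Apply (F2) to $\bar U-\varepsilon V$, and (F1) to the coefficients of $U-\bar U+\varepsilon V$.

**(F4)** A continuous function of compact support on $[0,\infty)$ can be approximated within $\varepsilon(1+t^{1/4})$ by a real fractional polynomial of degree at most $1/8$.

To see this, suppose that a finite signed measure annihilates $t^a/(1+t^{1/4})$ for all rational $a\in[0,1/8]$. The integral is analytic for $0<\operatorname{Re}a<1/4$, so it vanishes there. By uniqueness of the Mellin transform, the measure vanishes on $(0,\infty)$. Taking $a=0$ excludes an atom at zero. The Hahn–Banach theorem gives the claim.

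The next lemma is a form of Scheiderer's (2021) criterion.

**Lemma 2.** *Suppose that the slack in (1) is $\succeq0$ for every $\mathbf R$, every dominating $y$ over $\mathbf R$, and every admissible $(r,u)$ over $\mathbf R$. Then $\Delta_n(y_0)$ has a semidefinite formulation.*

*Proof.* An identity $\sum_m f_m\otimes g_m=0$ holds exactly when $f\in V\otimes\mathbf R$ and $g\in V^\perp\otimes\mathbf R$ for some real subspace $V$. These are separate semialgebraic conditions on the two factors. Consequently, a sum-of-squares identity at a primal point $\alpha$ and a dual point $\beta$ extends to an identity
$$S(\alpha',\beta')=\sum_j\langle a_j(\alpha'),b_j(\beta')\rangle^2\tag{3}$$
on a product of real semialgebraic sets whose extensions contain $\alpha$ and $\beta$. Here $S$ is the slack, and the maps $a_j,b_j$ can be chosen semialgebraic.

By the compactness theorem of first-order logic, finitely many such products cover all real pairs. Refine them to a product of finite partitions, and use separate diagonal blocks for each pair of cells. The slack becomes $\langle \mathsf A(y),\mathsf B(r,u)\rangle$, with positive semidefinite matrices of a fixed size.

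By Lemma 1, $\Delta_n(y_0)$ is then the set of $y\ge y_{\min}$ for which some positive semidefinite $\mathsf A$ makes the slack equal to $\langle \mathsf A,\mathsf B(r,u)\rangle$ for all $(r,u)$. These equations define an affine subspace in $(y,\mathsf A)$. □

### A1.2. Passing Between Scales

Call $f\in\mathcal A[t]$ with $\bar f(1)=0$ *good* if
$$f(1)+f'(1)\tau+m\tau^2\succeq0$$
for every tensor $\tau$ and every real $m>\bar f''(1)/2$. Sums of good polynomials are good. If $\bar w(1)>0$ and $\bar z(1)=0$, then $wz^2$ is good, by (F1) in the variables $z(1)+z'(1)\tau$ and $\tau$. If $f$ is good and $\iota$ is a primal infinitesimal, then $f-\iota f(1)$ is good, as follows by rescaling $\tau$.

**Lemma 3.** *Let $S$ be a real polynomial, and let $\alpha_h$ (primal) and $\beta_h$ (dual) be polynomial curves with finite coefficients. Suppose that $S(\alpha_h,\beta_h)\succeq0$ for every infinitesimal $h$ in every real closed extension of $\mathbf R$. Then there are arbitrarily small real $h>0$ for which $f(t)=S(\alpha_h,\beta_{h+t-1})$ satisfies $Cf(1)\succeq f'(1)^2$, and is good if $\bar f(1)=0$.*

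*Proof.* Adjoin a positive infinitesimal $h$ that exceeds all infinitesimals of $\mathbf R$, and obtain (3) at $(\alpha_h,\beta_h)$. We may take both semialgebraic sets bounded. Each pairing in (3) is then bounded. Writing it with the fewest possible terms makes $a_j$ and $b_j$ bounded too.

The parameters $h\in\mathbf R$ for which both curves lie in these sets form a semialgebraic set. It therefore contains an interval from an infinitesimal to a positive real number. On this interval, the coordinates of $b_j(\beta_h)$ are finite, and they are piecewise smooth with monotone first and second derivatives. By the mean value theorem, those derivatives are finite at all but finitely many real $h$.

Differentiate (3) in the dual factor at such an $h$. This gives $z_j,z_j',z_j''\in\mathcal A$ with
$$f(1)=\sum z_j^2,\qquad f'(1)=2\sum z_jz_j',\qquad \tfrac12f''(1)=\sum(z_j'^2+z_jz_j'').$$
The first assertion follows from Lagrange's identity. If $\bar f(1)=0$, every $\bar z_j$ vanishes, and the second follows by completing squares. □

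**Lemma 4.** *Let $f\in\mathcal A[t]$ and $\bar f$ both have degree $p$. Suppose that $\bar f>0$ on $[0,\infty)\setminus\{1\}$ and that $f-c(t-1)^2$ is good for some $c>0$. Then $f(t)\succeq0$ for every ratio $t$.*

*Proof.* Choose $m>0$ strictly between $\bar f''(1)/2-c$ and $\bar f''(1)/2$. Put $\tau=4(t^{1/4}-1)\phi(t)$, where $\phi(1)=1$ and $\phi$ approximates a narrow bump of height one as in (F4). We can arrange that $m\tau^2<\bar f$ for $t\ne1$.

Now $\Phi=f(1)+f'(1)\tau+m\tau^2\succeq0$, and $f-\Phi$ has a double zero at $1$. Thus $f-\Phi=(t^{1/d}-1)^2U$ for some integer $d$ and some fractional polynomial $U$ over $\mathcal A$. Fact (F3) applies to $U$. □

### A1.3. The Main Inequality

Let $3\le p\le6$, and write
$$D(u,s)=s^p+L(u,s)=(u-s)^2H(u,s),\qquad H(u,s)=\sum_{j=0}^{p-2}(j+1)u^js^{p-2-j}.$$
For even $p$, the form $H$ is positive definite. Hence $D\succeq0$ if $p$ is even or if $u,s\succeq0$. Also, $L(u,s)\succeq L(u,s')$ if $u\succeq0$ and $s'\succeq s$. For $u,v\succeq0$ and any $Z$,
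$$L(u,v+Z)\succeq-v^p-pv^{p-1}Z-C(u^{p-2}+v^{p-2})Z^2.\tag{4}$$
Indeed, put $H_1=\sum_j u^jv^{p-2-j}$. Then $L(u,v+Z)+v^p+pv^{p-1}Z$ equals $D(u,v)-p(u-v)H_1Z$, which is $\succeq-p^2H_1Z^2/4$.

The induction needs a more general problem than (1). Fix real numbers $\pi_1,\dots,\pi_m,\eta>0$ and $\kappa_+,\kappa_-$. Call an index $k$ *high* if $p/2\le k<p$. The primal data are $y_1,\dots,y_m$ and $Q(x)=\sum_{k<p}q_kx^k$. The dual data are $r$, numbers $u_i\ge0$, and numbers $\tilde q_k$ for high $k$. All data are finite. Put
$$G(x)=Q(x)+\kappa_+x_+^p+\kappa_-(-x)_+^p,\qquad F(x)=G(x)-\sum_i\pi_i(x-y_i)_+^p.$$
Let $P$ be the polynomial that agrees with $G$ on a closed half-line from $0$ containing $r$. Define
$$\Pi=\sum_{k\text{ high}}(q_k-\tilde q_k)^2,\qquad S=P(r)+\sum_i\pi_iL(u_i,r-y_i)+\eta\Pi.$$
The term $\eta\Pi$ records the curvature discussed in §3.

**Proposition.** *If $F\ge0$ on $[\bar r-b,\bar r+b]$ for some real $b>0$, then*
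$$S\succeq\tfrac12\sum_{i:\,\bar y_i<\bar r}\pi_iD(u_i,r-y_i)\succeq0 .$$

Say that there is a *kink* if $\bar r=0$ and $\kappa_-\ne(-1)^p\kappa_+$. We use induction on twice the number of states with $\bar y_i=\bar r$, increased by one if there is a kink. Steps 1 and 2 do not use the induction hypothesis.

#### Step 1. Reduction to infinitesimal returns

Translate by $\bar r$, so that $\bar r=0$. The high coefficients undergo an invertible real affine map, which we also apply to $\tilde q$. This only changes $\eta$.

A state with $\bar y_i>0$ has $L\succeq0$ and can be deleted. For a state with $\bar y_i<0$, write $L=D-(r-y_i)^p$ and absorb $-\pi_i(x-y_i)^p$ into $G$. Change $\tilde q$ in the same way, using $z_i=r-u_i$ in place of $y_i$. Here $D=(y_i-z_i)^2H$ with $\bar H>0$. By (F1), the old $\eta\Pi$ together with half of these terms $\pi_iD$ is $\succeq$ a positive real multiple of the new $\Pi$.

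It remains to prove $S\succeq0$ when all $y_i$ are infinitesimal. If $m=0$, use (F2). If $\bar S>0$, use (F1). We may therefore assume that $m\ge1$, that $\bar G(0)=0$, and that all $u_i$ and all differences $q_k-\tilde q_k$ have standard part zero.

#### Step 2. The case $\bar Q\ne0$

Since $\bar G\ge0$ near zero, $\bar Q$ vanishes there to an even order less than $p$. This order is two or four. Take $b$ small, and let $J$ be the half of $[-b,b]$ that contains $r$.

*Order two.* Let $\rho$ minimize $F$ on $[-b,b]$, and put $v_i=(\rho-y_i)_+$. These numbers are infinitesimal, and $F'(\rho)=0$. By (4),
$$S\succeq P(r)-G(\rho)-G'(\rho)(r-\rho)-\varepsilon(r-\rho)^2 .$$
As $G''\ge c$, (F2) completes this case.

*Order four.* Now $p\in\{5,6\}$. For infinitesimal $\rho$, put $v=(\rho-y_i)_+$, $Z=r-\rho$, $s=v+Z$, and $u=u_i$. There is an absolute constant $c_0>0$ such that, for every $\varepsilon$,
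$$D(u,s)+\varepsilon Z^4\succeq c_0v(u^{p-3}-s^{p-3})^2.\tag{5}$$
For $p=6$, this follows from the positive definiteness of $H$. For $p=5$, use
$$H=Z^3+v(3s^2-3sv+v^2)+u(2s^2+3us+4u^2),$$
$$(u-s)^2Z^3=-(u-s)Z^4+(u-s)(u-v)Z^3\succeq-\varepsilon Z^4-C(u-s)^2(u-v)^2Z^2 .$$
With $\Theta=v(s^2+v^2)+u(s^2+u^2)$, we have $H-Z^3\succeq c\Theta$ and $C\Theta\succeq v(u+s)^2$. We also have $\varepsilon'\Theta\succeq(u-v)^2Z^2$ for every real $\varepsilon'>0$. This proves (5).

Let $W_\rho(x)=P(x)-\sum\pi_i(x-\min(y_i,\rho))^p$. On $J$ we have $|W_\rho-F|\le C|x-\rho|^p$, and (5) gives $S\succeq W_\rho(r)-\varepsilon(r-\rho)^4$.

Let $\rho_1$ minimize $F$. If $F\ge c(x-\rho_1)^4$, take $\rho=\rho_1$, shrink $J$, and apply (F2). Otherwise there is $\rho_2\neq\rho_1$ such that $F(\rho_1),F(\rho_2)\ll\omega^4$, where $\omega=|\rho_2-\rho_1|$ is infinitesimal.

For finite $\xi$, Taylor's formula gives
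$$\omega^{-4}F(\rho_1+\xi(\rho_2-\rho_1))=A\xi^4+\text{a cubic}+o(1),$$
with real $A>0$, and likewise for the derivatives. The cubic has finite coefficients. If it did not, normalizing it would give a nonzero real polynomial of degree at most three that is nonnegative on $\mathbb R$ and has two zeros. Hence the standard part is $A\xi^2(\xi-1)^2$.

Let $I$ consist of the states with $y_i<\rho_1$ and $\rho_1-y_i\gg\omega$. Let $\tilde P$ have the leading coefficient of $P$ and the high coefficients $\tilde q_k$. Set
$$\varphi(x)=P'''(x)-p(p-1)(p-2)\sum_I\pi_i(x-y_i)^{p-3},$$
$$a=\tilde P'''(r)-p(p-1)(p-2)\sum_I\pi_iu_i^{p-3}.$$
Choose $\chi=\pm1$ with $\chi a\ge0$. Of the two local minimizers of $F$ within $o(\omega)$ of $\rho_1$ and $\rho_2$, let $\rho$ be the one with $\chi F'''(\rho)>0$.

Every index $3\le k<p$ is high. Therefore (5) gives a real $\eta_1>0$, independent of $\varepsilon$, such that
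$$S\succeq W_\rho(r)-\varepsilon Z^4+\eta_1\omega^2(\varphi(r)-a)^2.$$
For real $\lambda>0$, completing a square gives
$$\omega^2(\varphi-a)^2\succeq-2\lambda\omega Z^2\chi\varphi-\lambda^2Z^4 .$$
It thus suffices to prove, for small $\lambda$, that on $J$
$$F(x)-2\eta_1\lambda\omega(x-\rho)^2\chi\varphi(x)-\eta_1\lambda^2(x-\rho)^4\ge c(x-\rho)^4.$$
Put $\xi=\chi(x-\rho)/\omega$. For finite $\xi$ we have $\varphi=F'''+O(\omega^2)$, so the left side is at least
$$\omega^4\xi^2\big[A(\xi+1)^2-24\eta_1\lambda A(2\xi+1)-\eta_1\lambda^2\xi^2-o(1)\big].$$
For small $\lambda$, the bracket is at least $c(1+\xi^2)$. For infinite $\xi$, use $F\ge c(x-\rho)^4$ and $\varphi\lesssim x-\rho$. This completes Step 2.

#### Step 3. Preparation when $\bar Q=0$

Now $\kappa_+\ge\sum\pi_i$ and $\kappa_-\ge0$. If there is no kink, it follows that $p\in\{4,6\}$.

In that case, move the primal origin to $\mu=-q_{p-1}/(p\kappa_+)$ and the dual origin to $\tilde\mu=-\tilde q_{p-1}/(p\kappa_+)$. In the new coordinates, $q_{p-1}=\tilde q_{p-1}=0$, and $r$ is replaced by $r+e$, where $e=\tilde\mu-\mu$. The old $\Pi$ is $\succeq c(e^2+\Pi_{\rm new})$. Expand in $e$ and complete the square. With a smaller $\eta$, we obtain
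$$S\succeq P(r)+\sum\pi_iL(u_i,r-y_i)+\eta\Pi-C_0\Big(P'(r)-p\sum\pi_iu_i^{p-1}\Big)^2.\tag{6}$$
At a kink we do not translate, and (6) holds with $C_0=0$. Inequality (6) remains valid if we first subtract from $Q$ the square of an affine primal polynomial with infinitesimal coefficients.

Lowering a return lowers the right side of (6) by a square. Replace each $y_i$ by $\min(y_i,\theta)$, where $\theta\ge0$ is least such that $F\ge0$ on $[-b,b]$. Then
$$\theta>0\quad\Longrightarrow\quad F\text{ has a zero in }[\theta,b].\tag{7}$$
Define
$$\gamma=\max_i|y_i|,\qquad \delta=\max_{k\text{ high}}|q_k|^{1/(p-k)},\qquad \tilde\delta=\max_{k\text{ high}}|\tilde q_k|^{1/(p-k)}.$$

Let $J=[0,b']$ (the *right side*) or $J=[-b',0]$ (the *left side*) contain $r$, where $b'$ is small and real. Put

- on the right, $W=P-\sum\pi_i(x-y_i)^p$ and $E_i=(1-\varepsilon_0)D(u_i,r-y_i)$;
- on the left, $W=P$ and $E_i=L(u_i,r-y_i)-\varepsilon_0u_i^p$.

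Here $\varepsilon_0=0$ at a kink, and otherwise $\varepsilon_0$ is any small positive real number. On $J$ we have $W-F\lesssim\gamma^p$, and $W=F$ for $|x|\ge\gamma$.

For infinitesimal arguments, $\varepsilon u^p\succeq u^{2p-2}$. If $p\in\{4,6\}$, then also $\varepsilon D(u,s)\succeq(s^{p-1}-u^{p-1})^2$. Hence (6) yields
$$S\succeq W_0(r)+\sum\pi_iE_i+\eta\Pi,\qquad W_0=W-2C_0W'^2.\tag{8}$$
Near zero, $F$ is nonnegative and $F''$ is small. Taylor's formula therefore gives $F'^2\le\varepsilon F$ on a sufficiently short $J$ (Glaeser 1963). Consequently,
$$W_0\ge W-\tfrac12F-o(\gamma^p)\ \text{ on }J,\qquad W_0\ge\tfrac12W\ \text{ for }x\in J,\ |x|\ge\gamma.\tag{9}$$
If $\gamma=0$, every term in (8) is $\succeq0$. Assume $\gamma>0$.

#### Step 4. A cutoff and three estimates

The polynomial $W$ may vanish far from the returns. Our error terms must vanish there too. Put $\xi=|x|/\gamma$, $a=1/100$, and
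$$X(x)=\prod_{|\zeta|\gg\gamma}\big(1-(|x|/|\zeta|)^{a}\big).$$
The product runs over the roots $\zeta\in\mathbf R(\sqrt{-1})$ of $W$, with multiplicity. If $W=0$, take $X=1$. As a fractional polynomial in $\xi$, $X-1$ has infinitesimal coefficients and degree at most $6a$. In tensor inequalities, $\xi$ and $X$ are evaluated at $x=r$.

Let $N$ be the largest absolute value of a coefficient of $W(\gamma x)$. Call $W$ *flat* if it is zero or has no root $\lesssim\gamma$. Factor $W$ and use $(1-z^a)^2\le|1-z|$ for $z\ge0$. For some real $\xi_0\ge2$, this gives on $J$
$$W\ge W(0)X^2\ge0\ \text{ if $W$ is flat},\qquad W\ge cN\xi X^2\ \text{ for }\xi\ge\xi_0\text{ otherwise}.\tag{10}$$

**(a)** *We have $E_i\succeq-C|y_i|^pX^2$.*

We already have $E_i\succeq0$ unless $y_i$ lies strictly on the side of $J$. In that case, use $|y_i|$ as the unit, also for $\xi$. Up to a positive real factor, $E_i=M(w)H_*$, where

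- on the right, $w=|u_i-r|$, $M=(1\pm w)^2$, and $H_*=H(u_i,\xi-1)$;
- on the left, $w=u_i$, $M=w^{p-1}$, and $H_*=(p-1-\varepsilon_0)u_i+p(\xi-1)$.

The top-degree part of $H_*$ has all coefficients positive, so $H_*\succeq c(w+\xi)-C$. Pointwise, $c\xi-C\ge cX^4/2-C'X^2$. Since $w+X^4\succeq2\sqrt wX^2$, we get $H_*\succeq X^2(c\sqrt w-C')$. The real function $M(w)(c\sqrt w-C')$ is bounded below, which proves (a).

**(b)** *Let $w=\vartheta\xi$, with $\vartheta\ge0$ a dual infinitesimal. Let $M$ be a polynomial with finite primal coefficients, nonnegative on $[0,\infty)$. Let $H_*\in\mathcal A[\xi]$ have positive degree and a leading coefficient with positive standard part. Let $\phi\ge0$ be a real fractional polynomial of degree at most $1/4$, with $\phi-C_1<\bar H_*$ on $[0,\infty)$ for a real $C_1>0$. Then, for every $\varepsilon$,*
$$M(w)H_*\succeq X^2\big[\bar M(0)(\phi-C_1)-\varepsilon-\varepsilon(1+\xi^{1/4})\phi\big].$$

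By (F3), $H_*\succeq X^2(\phi-C_1+c\xi^{1/4})$. For large $K$ and all $w\ge0$,
$$M(w)\ge\bar M(0)-\varepsilon-Kw^{1/4},\qquad M(w)(Kw^{1/4}-C_1)\ge-C_1\bar M(0)-\varepsilon.$$
Estimate (b) follows because $\min(c,\varepsilon)\xi^{1/4}\succeq Kw^{1/4}$.

**(c)** *Suppose that $\delta\gg\gamma$ and $\tilde\delta\lesssim r$, or that $\delta\asymp\gamma$ and $\tilde\delta\ll r$. Then $\Pi\succeq\nu X^2(1-\varepsilon\xi)$ for every $\varepsilon$ and every primal $\nu\in[0,\delta^p/2]$.*

Let $k$ attain $\delta$, and put $z=|\tilde q_k|^{1/(p-k)}/\delta$. Since $2(p-k)\le p$, we have, for any $\lambda$,
$$\Pi\succeq\delta^p(1-z)^2\succeq\delta^p\big(2\lambda(1-z)-\lambda^2\big).$$
Take $\lambda=\nu X^2/\delta^p$. The ratio $z$ is an infinitesimal multiple of $\xi$, and $X^2\le1+\varepsilon\xi$. This proves (c).

#### Step 5. Four cases

**Case 1: $W(x)\gg\gamma^p$ for all $x\in J$ with $x\lesssim\gamma$.** By (9) and (10), $W_0\ge C\gamma^pX^2$ on $J$ for every $C$. Apply (8), (a), and (F2).

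**Case 2: Case 1 fails, $\delta\gg\gamma$, and $\tilde\delta\lesssim r$.** Then $N\gg\gamma^p$, and $W$ is not flat. Put $\nu_0=\gamma^p$. We have
$$W_0\ge-C\nu_0\text{ on }J,\qquad \sum\pi_iE_i\succeq-C\nu_0X^2,\qquad \nu_0\lesssim N,\qquad\nu_0\ll\delta^p.\tag{11}$$
By (c), $S\succeq W_0+\nu_0X^2[\eta K(1-\varepsilon\xi)-C]$. Choose $K$ large and then $\varepsilon$ small. The right side is nonnegative for $\xi\le\xi_0$ by (11), and for $\xi\ge\xi_0$ by (9) and (10). Apply (F2).

**Normalization for the remaining cases.** There is now a point $x_0\lesssim\gamma$ with $F(x_0)\lesssim\gamma^p$. Let $\ell=\delta$ if $\delta\gg\gamma$, and $\ell=\gamma$ otherwise. Use $\ell$ as the unit of return. Thus $y_i$ becomes $y_i/\ell$, and $q_k$ becomes $q_k/\ell^{p-k}$. The high coefficients are finite, and $F\ge0$ at every finite point.

The remaining part of $Q$ has degree at most two, because $p\le6$. Suppose that one of its coefficients is infinite. After division by the largest absolute coefficient, its standard part is nonnegative on $\mathbb R$ and vanishes at $\bar x_0$. So $q_2$ is positive and infinite, and $F$ has a local minimizer $\rho\approx x_0$. Put
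$$Q^K=Q-(q_2-K)(x-\rho)^2,$$
and define $G^K,P^K,F^K$ accordingly. Since $F(\rho)$ is finite and $F'(\rho)=0$, all coefficients of $Q^K$ are finite. The high coefficients are unchanged. By Taylor's formula, $F^K\ge0$ on any prescribed bounded real interval once $K$ is large. If the coefficients were already finite, put $Q^K=Q$.

We claim that
$$\delta\ll\gamma\quad\Longrightarrow\quad\overline{G^K}(0)>0.\tag{12}$$
If not, nonnegativity near zero forces all $\bar y_i\ge0$, so $\theta=1$. It also forces $\overline{Q^K}$ to be a nonnegative multiple of $x^2$. For $x\ge1$, $F^K$ is then a polynomial whose standard part is positive and has the same degree. Hence $F\ge F^K>0$ there, contradicting (7).

**Case 3: $\tilde\delta\ll r$, and one of the following holds.**

- On the right: $r>0$, $\kappa_+=\sum\pi_i$, and $u_i-r\ll r$ for all $i$.
- On the left: $r<0$, $\kappa_-=0$, and $u_i\ll r$ for all $i$.

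Case 2 is excluded, so $\gamma=1$ and $\delta\lesssim1$ in the present units. Estimate (b) has three consequences, for every $\varepsilon$.

On the left, $M(0)=0$. Taking $\phi=0$ gives $E_i\succeq-\varepsilon X^2$.

On the right, suppose that $p$ is odd and $y_i>0$. Use the unit $y_i$, take $\phi=0$, and note that $H(\xi,\xi-1)\ge-1$. This gives $E_i\succeq-(1+\varepsilon)y_i^pX^2$.

On the right, for any $p$, we have $D(u_i,r-y_i)\succeq X^2e_i(\xi)$ for a real fractional polynomial $e_i$ satisfying
$$e_i\ge D(\xi,\xi-\bar y_i)-\varepsilon\ \text{ on }[0,\xi_0],\qquad e_i\ge-\varepsilon\xi\ \text{ on }[\xi_0,\infty).\tag{13}$$
To obtain it, cut $\bar H_*=H(\xi,\xi-\bar y_i)$ off continuously beyond $\xi_0$, where it is positive. Call the result $f_0$. By (F4), we can choose $\phi$ and $C_1$ with $f_0-\varepsilon/2\le\phi-C_1<\bar H_*$. Then apply (b) with a sufficiently small tolerance.

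On the left, $N\gtrsim1$, either because $\delta\asymp1$ or by (12). We distinguish four subcases.

*(i) $W$ is flat.* On the left, (10) absorbs the loss $\varepsilon X^2$.

On the right with even $p$, all $E_i\succeq0$. In the original units $N\lesssim\gamma^p$, so $W'^2\ll W$ for $|x|\le\gamma$. Together with (9), this gives $W_0\ge0$ on $J$.

On the right with odd $p$, there is a kink. We may assume that $y^+=\max y_i$ is positive. For small real $\lambda>0$, the inequality $F(-\lambda y^+)\ge0$ gives
$$W(-\lambda y^+)\ge\sum_{y_i>0}\pi_i(y_i+\lambda y^+)^p-(\kappa_++\kappa_-)(\lambda y^+)^p\ge(1+c)\sum_{y_i>0}\pi_iy_i^p.$$
By flatness, $W(0)/W(-\lambda y^+)\approx1$. So (10) absorbs the losses $(1+\varepsilon)\pi_iy_i^pX^2$.

*(ii) $W$ is not flat and $N\ll1$.* We are on the right, and
$$\bar Q=\sum\pi_i\big[(x-\bar y_i)^p-x^p\big].$$
If $p$ is even, then $E_i\succeq0$ and $\bar q_{p-2}\ne0$. If $p$ is odd, then $F(0)\ge0$ gives $\sum_{y_i>0}\pi_iy_i^p\le W(0)\lesssim N$. In that case all $\bar y_i\le0$, and $\bar q_{p-1}\ne0$.

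For either parity, $\delta\asymp1$ and (11) holds with $\nu_0=N$. The argument of Case 2 applies.

*(iii) $W$ is not flat, $N\gtrsim1$, and (iv) below does not apply.* On the right, $W+\sum\pi_iD(\xi,\xi-\bar y_i)$ differs infinitesimally on $[0,\xi_0]$ from
$$F+\sum\pi_iB(\xi,\xi-\bar y_i).$$
If $\delta\ll1$, this has a positive real lower bound. For infinitesimal $\xi$, use (12). For the other $\xi$, use the fact that some $\bar y_i\ne0$. On the left, if $\delta\ll1$, then $W=Q$ has a positive real lower bound for $\xi\le\xi_0$ because (iv) is excluded. If $\delta\asymp1$, estimate (c) supplies such a margin on either side.

Insert (13), or $E_i\succeq-\varepsilon X^2$, into (8). For $\xi\le\xi_0$, (9) shows that the margin absorbs all errors when $\varepsilon$ and $\varepsilon_0$ are small. For $\xi\ge\xi_0$, the errors are at most $C\varepsilon\xi X^2$, which (10) absorbs. Apply (F2).

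*(iv) We are on the left, $\delta\ll1$, and $Q(x_1)$ is infinitesimal at a finite $x_1\le0$.* By (12), $\bar x_1<0$. At finite points, $Q$ differs infinitesimally from a quadratic. This quadratic has $q_2\ge c$ and its vertex is $\approx x_1$. Let $\rho\approx x_1$ be the local minimizer of $F$. The numbers $v_i=(\rho-y_i)_+$ are infinitesimal.

Put $z=x/\rho$. Choose $a_0\approx1$ and $a_1\approx0$ so that $X_1=X\,[a_0+a_1(z^a-1)]$ satisfies $X_1(\rho)=1$ and $X_1'(\rho)=0$. Let
$$V_i=v_iX_1^2,\qquad Z=\rho(z^a-1)X_1^2/a.$$
We have $z-1-(z^a-1)/a\ge c(\sqrt z-1)^2$. Moreover, $X_1^2-1$ is divisible by $(z^a-1)^2$, with infinitesimal coefficients and degree at most $14a$. Hence
$$x-y_i\le V_i+Z-c(\sqrt z-1)^2,\qquad Z^2\sqrt z\le C(\sqrt z-1)^2 .$$
Apply (4) with $V_i$ and $Z$. The first inequality leaves a spare term $c\,u_i^{p-1}(\sqrt z-1)^2$. Since $Cu^{p-2}\le\varepsilon+Ku^{p-1/2}$ and $u_i\ll r$, that term absorbs $Cu_i^{p-2}Z^2$ up to $\varepsilon Z^2$. Thus
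$$S\succeq Q(r)-\sum\pi_i\big[V_i^p+pV_i^{p-1}Z+(\varepsilon+CV_i^{p-2})Z^2\big].$$
As a function of $x$, the right side has value $F(\rho)\ge0$ and derivative zero at $\rho$. For small $\varepsilon$, it is convex on a fixed real neighborhood of $\bar\rho$. Elsewhere on $J$, we have $Q\ge c(1+\xi)X^2$, while the sum is at most $C\varepsilon(1+\xi)X^2$. Apply (F2).

**Case 4: all remaining data.** Let $\sigma=\max(|r|,u_1,\dots,u_m,\tilde\delta)$ in the original units. Use $\sigma$ as the unit for dual quantities, and put $t=\sigma/\ell$. Since $\ell$ and $\sigma$ are infinitesimal, (6) gives
$$\ell^{-p}S\succeq f(t)-C_0\ell^{p-2}f_1(t)^2,\tag{14}$$
where
$$f(t)=P^K(tr)+\sum\pi_iL(tu_i,tr-y_i)+\frac\eta2\sum_{k\text{ high}}(1+t^{2k-p})(q_k-t^{p-k}\tilde q_k)^2,$$
$$f_1(t)=(P^K)'(tr)-p\sum\pi_i(tu_i)^{p-1}.$$
We have $\bar f(0)>0$, by the last sum in $f$ or by (12). This settles $\sigma=0$, so assume $\sigma>0$.

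Because Case 3 is excluded, the coefficient of $t^p$ in $\bar f$ is positive. Since $\bar f$ is nondecreasing in $K$, it is positive beyond some real $t_0$ independent of $K$. Choose $K$ so that $F^K\ge0$ on $[-t_0-1,t_0+1]$. For $t\le t_0$, $\bar f(t)$ is then a sum of nonnegative terms: $\overline{F^K}(t\bar r)$, the terms $\pi_iB(t\bar u_i,t\bar r-\bar y_i)$, and the weighted squares.

Note that $\ell(1+t)=\ell+\sigma$ has standard part zero. If $\bar f$ has no zero on $[0,\infty)$, bound the last term of (14) by $\varepsilon(1+t)^p$ and apply (F3).

Suppose instead that $\bar f(t_*)=0$. We show that this zero is unique, and select an expression whose standard part has a simple zero there.

1. If some high $\bar q_k\ne0$, select $q_k-t^{p-k}\tilde q_k$. Its standard part vanishes at every zero of $\bar f$.
2. Otherwise, if some state has $\bar u_i>0$ and $\bar y_i\ne0$, select $y_i-t(r-u_i)$. The same is true of its standard part.
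3. Otherwise $\bar r\ne0$, and every state has $\bar u_i=0$, or has $\bar y_i=0$ and $\bar u_i=\bar r$. Between $0$ and any point $t\bar r$ with $\bar f(t)=0$, we have $\overline{F^K}=\kappa|x|^p+q(x)$, where $\kappa\ge0$, $\deg q<p/2$, and $q(0)>0$. If $\kappa=0$, this is a nonzero polynomial of degree at most two. If $\kappa>0$, its second derivative is positive when $p\le4$, and its third derivative does not vanish when $p\ge5$. In each situation the zero is unique and the second derivative there is positive. Let $\rho$ be the nearby local minimizer of $F^K$, and select $\rho-tr$.

Change the two units by finite, non-infinitesimal factors so that the selected expression vanishes exactly at $t=1$. This only alters the positive weights of the squares in $f$.

The Proposition is available for the normalized data at $t=1$, for the following reasons.

- If $\delta\gg\gamma$, then $\bar r=0$, all $\bar y_i=0$, and $\overline{Q^K}\ne0$. Steps 1 and 2 apply.
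- Otherwise some $\bar y_i\ne0$. The induction parameter decreases, unless there was no kink and all $\bar y_i=\bar r\ne0$.
- In that last situation, $q_{p-1}=0$ excludes $\overline{G^K}=\kappa_+(x-\bar r)^p$. Steps 1 and 2 apply again.

These reasons depend only on standard parts. They therefore cover infinitesimal dilations of the data, and infinitesimal translations if there was no kink. In situation 3, they also cover the data with $Q^K-c(x-\rho)^2$, for small $c$.

Apply the Proposition with a smaller $\eta$, and apply Lemma 3 to dilations by $1+h$. By homogeneity, $f$ is the sum of a good polynomial and of terms $wz^2$ with $\bar w(1)>0$ and $\bar z(1)=0$. These terms are the unused part of the weighted squares, the terms $\frac12\pi_iD$ in the Proposition, and, in situation 3, $c(tr-\rho)^2$. One of them contains the square of the selected expression. Hence $f-c(t-1)^2$ is good for some $c>0$. At a kink, Lemma 4 completes the proof.

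If there was no kink, apply Lemma 3 also to translations by $h$, again with a smaller $\eta$. The derivative in that lemma is $f_1(1)$ plus an $\mathcal A$-linear combination of the $q_k-\tilde q_k$. The unused squares control this combination, so $Cf(1)\succeq f_1(1)^2$. Write $f_1(t)=f_1(1)+(t-1)U(t)$, with $\deg U\le p-2$. Then (14) gives
$$\ell^{-p}S\succeq f(t)-\iota f(1)-\varepsilon(t-1)^2(1+t)^{p-2},$$
where $\iota$ is a primal infinitesimal. For small $\varepsilon$, Lemma 4 applies to the right side. This proves the Proposition. □

### A1.4. Completion of the Proof

We verify the hypothesis of Lemma 2.

Suppose that $r$ is infinite. Lower every infinite $y_i$ to a large real number $K$. The resulting $F_y$ is a nonnegative polynomial beyond some real point. If a return was lowered, this holds because its coefficient of $x^{p-1}$, which is the leading one, has positive standard part. All $r-y_i\succeq0$, so the slack is $\succeq F_y(r)\succeq0$.

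Suppose that $r$ is finite. Then all $u_i$ are finite. States with infinite $y_i$ have $L\succeq0$ and can be deleted. For $3\le p\le6$, translate $\bar r$ to zero. Near zero, $g$ has the form $G$ with real coefficients. Apply the Proposition with $\tilde q_k=q_k$.

For $p=2$, let $J$ be a compact interval with real endpoints that contains $r$ and on which $g$ is a polynomial. Let $b$ be its right endpoint. Consider affine functions $s_i$ with slopes in $[0,1]$ and $s_i(b)=(b-y_i)_+$. They satisfy $s_i(x)\ge x-y_i$ on $J$.

First argue over $\mathbb R$. Every probability measure on $J$ shares its first two moments with one supported on $b$ and one other point (Karlin and Studden 1966). Interpolating $(x-y_i)_+$ at these points makes the integral of $g-\sum\pi_is_i^2$ nonnegative. By the minimax theorem, a single choice of the $s_i$ makes this polynomial nonnegative on $J$. That statement transfers to $\mathbf R$. The slack equals
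$$\Big(g-\sum\pi_is_i^2\Big)(r)+\sum\pi_i\big[(u_i-s_i(r))^2+2u_i(s_i(r)-r+y_i)\big]\succeq0.$$
This proves Theorem 1. □

## Appendix 2. Proof of Theorem 2

Here $p\ge7$. Omit the common probability factor, and write the evaluated returns as $x_1<\dots<x_T$, translated so that $x_{n+1}=0$.

**Prescribing a polynomial.** Let $z_1^0<\dots<z_n^0$ be the roots of $\prod_{i\le n}(x-x_i)-\lambda$. Take $\lambda$ small, with its sign chosen so that $z_1^0>x_1$. By Newton's identities, the two lists have equal power sums up to degree $p$. Put
$$f_z(x)=\sum_{i\le n}\big[(x-x_i)_+^p-(x-z_i)_+^p\big].$$
The function $f_{z^0}$ is supported on $[x_1,\max(x_n,z_n^0)]$. It is positive just inside the left endpoint and nonzero just inside the right endpoint. An interior zero would, by Rolle's theorem, force $n$ sign changes in its $p$th derivative. That derivative is nonzero on only $n$ intervals and is constant on each. Hence $f_{z^0}$ is positive in the interior of its support.

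Fix $z_n=z_n^0$. The power sums have a Vandermonde Jacobian in $z_1,\dots,z_p$. Thus there is a smooth semialgebraic map $Q\mapsto z(Q)$, defined for small polynomials of degree less than $p$, such that $z(0)=z^0$ and
$$\sum_{i\le n}\big[(x-x_i)^p-(x-z_i(Q))^p\big]=Q(x).$$
Moreover, $f_{z(Q)}\ge\min(0,Q)$ everywhere. Near and below $x_1$, this follows from $z_1>x_1$. Above $\max(x_{n-1},z_{n-1},z^0_{n-1})$, we have $f_{z(Q)}=Q+f_{z^0}$. In between, use continuity.

**Placing two tangencies.** Let $W=x^{p-4}+1$ for even $p$, and $W=x^{p-4}+5x^{p-5}+1$ for odd $p$. Put $P=(x-1)^4W$. The polynomial $P-x^p$ has degree $p-1$ and is positive for $x\le0$. For odd $p$, this follows from
$$(1+s)^4(5-s)+s^5=5+19s+26s^2+14s^3+s^4.$$
For $a\le b$ near $1$, let $W_{ab}$ be the quotient of $P$ by $(x-a)^2(x-b)^2$, and put $P_{ab}=(x-a)^2(x-b)^2W_{ab}$. Then $P_{ab}-P$ is a small polynomial of degree at most three, and $W_{ab}$ is monic and close to $W$. In particular, $W_{ab}\ge(x-\frac12)_+^{p-4}$ for $x\ge0$. Hence
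$$P_{ab}\ge x^p\quad(x\le0),\qquad P_{ab}\ge(x-b)_+^p\quad(x\ge0).$$
For small $\delta>0$, set $Q_{ab}(x)=\delta^pP_{ab}(x/\delta)-x^p$. The preceding inequalities show that
$$y^{ab}=(z(Q_{ab}),\delta b,x_{n+2},\dots,x_T)\in\Delta_n(y_0).$$
These profiles lie in any prescribed neighborhood of $y_0$ if $\lambda$ and $\delta$ are small.

In (1), take the threshold $\delta r$ with $r$ near $1$. Take $u_i=\delta r-z_i(Q_{11})$ for $i\le n$, take $u_{n+1}=\delta u$ with $0<u<1$, and set the other $u_i$ to zero. Since $z(Q_{ab})-z(Q_{11})=O(\delta^{p-3})$, the slack at $y^{ab}$ is, uniformly,
$$\delta^p\,\Gamma(a,b;r,u)+O(\delta^{2p-6}),\qquad \Gamma=P_{ab}(r)+pu^{p-1}(b-r)+(p-1)u^p.$$
The error is $o(\delta^p)$ because $p>6$.

**The contradiction.** Suppose that a semidefinite formulation exists. Semidefinite duality then expresses the slack divided by $\delta^p$ as $\langle \mathsf A_\delta(a,b),\mathsf B_\delta(r,u)\rangle$, with positive semidefinite matrices of a fixed size $d$ (Gouveia et al. 2013; Scheiderer 2021, §2).

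Both families can be made uniformly bounded by rescaling, an idea of Briët et al. (2015). Explicitly, on the span of the ranges of the $\mathsf A_\delta$, consider the seminorm $\sup_{r,u}(v^\top \mathsf B_\delta v)^{1/2}$. By John's theorem, it is within a factor $\sqrt d$ of a Euclidean seminorm. After removing its kernel and changing coordinates, the $\mathsf B_\delta$ are bounded. The $\mathsf A_\delta$ are then bounded because the pairings are.

Choose these bounded factors semialgebraically and let $\delta\to0$. We obtain $\Gamma=\langle \mathsf A(a,b),\mathsf B(r,u)\rangle$, with bounded, semialgebraic, positive semidefinite factors.

Let $E(r)$ be the subspace of vectors $v$ with $v^\top \mathsf B(r,u)v=O(u^{p-1})$ as $u\to0$. On $E(r)$, the quotient by $u^{p-1}$ converges to a positive semidefinite form. Extend this form by orthogonal projection, and call its matrix $\mathsf C(r)$. Being semialgebraic, $\mathsf C$ is twice continuously differentiable on some compact interval $I$ of positive length.

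Take $a<b$ in the interior of $I$. Since $P_{ab}$ vanishes at $a$ and $b$, the range of $\mathsf A(a,b)$ lies in $E(a)\cap E(b)$. The nonnegative function $\psi(r)=\langle \mathsf A(a,b),\mathsf C(r)\rangle$ therefore satisfies
$$\psi(b)=0,\qquad\psi(a)=p(b-a).$$
But $\psi'(b)=0$, and $\psi''$ is bounded independently of $a$ and $b$. So $p(b-a)\le C(b-a)^2$, which fails as $a\to b$. □
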